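# The Worst-Case Price of Representability of Time-of-Use Tariffs: a Square-Root Law for Loads of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fraction of its profit that an electricity retailer loses by offering a time-of-use (ToU) tariff instead of pointwise prices, when clients can shift load and refuse the offer. We consider all markets with a linear supply cost lying in the price range, cost and load profiles of bounded variation, and a pointwise profit bounded away from zero. The number of clients, their flexibility and their outside options are arbitrary. Suppose that the period durations are prescribed, that each period may have at least two subperiods, and that the longest period covers a fraction $\ell$ of the day and at least two time steps. We prove that the worst-case loss is $\Theta(\sqrt\ell)$. If the retailer chooses the durations of $N$ periods with at most $S$ subperiods each, on a grid of at least $8NS$ steps, the worst-case loss is $\Theta(1/N+1/\sqrt{NS})$. When the participation sensitivity of the clients is bounded, we determine both rates up to one logarithmic factor. The upper bounds come from a polynomial-time randomized rounding of pointwise prices that uses no client data. The lower bounds need at most three clients, who share one outside tariff.

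## 1 Introduction

### 1.1 Context and motivation

A ToU tariff has few prices and keeps each of them for long stretches of the day. Regulators who impose this format, and retailers who work within it, need to know what it costs and which of its restrictions matter: the number of prices, the number of subperiods, or the durations.

Bulaich Mehamdi, van Ackooij, Brotcorne, Gaubert and Jacquet [BvA+26] formalized this cost as the *price of representability* (PoR). Their bilevel model includes both load shifting and a participation decision. They estimate the PoR on simulated French data using local solvers. They also bound the loss of their rounding method by a Lipschitz constant times the distance from the pointwise solution to the nearest ToU tariff. That constant grows with the flexibility and the sensitivity of the clients, and the distance can remain large as periods are added. Their analysis therefore leaves open whether the PoR tends to zero uniformly over client populations, and at what rate.

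Classical results on coarse pricing suggest a loss of order $1/N^2$ for $N$ prices. We show that, for $N$ periods of equal duration, the worst case is of order $1/\sqrt N$.

The cause is adverse selection. A flexible client turns pricing errors to its advantage, while a rigid client with almost the same load cannot. Suppose that this advantage is $\delta$, that the rigid client brings a small margin $\theta$, and that the flexible one brings a loss $\theta$. Keeping the first while excluding the second costs about $\delta/\theta$ on the other clients. Giving up the distinction costs about $\theta$. For $\theta=\sqrt\delta$, both choices cost $\sqrt\delta$. Our upper bounds show that no market in the class is worse than this, up to constants.

### 1.2 Contribution

The results hold for the markets of Assumption 1: linear cost, profiles of bounded variation, and pointwise profit bounded below. Let $\beta\ge1$ bound the participation sensitivities, and put
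$$\psi_\beta(\delta):=\min\{\sqrt\delta,\ \sqrt\beta\,\delta\}.$$

- *Prescribed durations.* For every non-pointwise schedule set of [BvA+26] that allows two subperiods per period, the worst-case PoR has order $\psi_\beta(\ell)$, up to an additive term $O(\ell\log(2/\ell))$ (Theorem 2.1). Further subperiods do not improve the lower bound.
- *Free durations.* With $N$ periods, $S$ subperiods each and at least $8NS$ time steps, the order is $1/N+\psi_\beta(1/(NS))$, up to an additive term $O(\log(2N)/(NS))$ (Theorem 2.2). In both theorems the logarithmic term is absorbed when $\beta$ is unrestricted (Corollary 2.3).
- *Stability of the response.* A client's value and margin are controlled by two cumulative statistics of the prices, with constants that do not depend on its flexibility parameter (Lemma 3.1). Tariffs that are far apart in norm can thus be nearly equivalent for every client.
- *Rounding method.* Algorithm 1 converts any pointwise tariff on $T$ time steps into an admissible one in $O(T\log T+TN)$ operations. Its guarantee holds in expectation for each client separately (Proposition 3.3).

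### 1.3 Related Work

1. *Bilevel tariff design.* The model and the PoR are those of [BvA+26], which builds on the regularized choice model of Jacquet et al. [JvA+24]. We know of no earlier convergence rate for the PoR.

2. *Coarse pricing.* Losses of order $1/N^2$ were obtained by Wilson [Wil89] for priority classes, and by Bergemann et al. [BSXY15] for menus with one-dimensional types. Jacobsen et al. [JKSvB20] express the welfare gain of constrained prices, including ToU prices, through regression statistics. Jin and Li [JL26] obtain the order $1/N$ for posted prices in large markets with scarce inventory. These models do not combine load shifting, participation and limits on subperiods.

3. *Robust discounts.* Moving prices toward cost, so that valuation errors $\delta$ cost only $O(\sqrt\delta)$, is the profit-participation idea of Madarász and Prat [MP17]. A related discount appears in [BBHM08]. Lemma 3.2 adapts it to regularized participation.

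4. *Rounding and discrepancy.* Our reduction of price levels combines sum-up rounding [SBD12] with the mean-preserving splitting of dual quantization [PW12]. Our reduction of blocks uses repeated halving, a standard device in geometric discrepancy [Mat99, AD14] and kernel thinning [DM24]. Dyadic coordinates are used similarly in [SV25]. The signs come from the walk of Aden-Ali [Ade26], which follows [LSS22, KRR24]. Lemma 3.1 is an inequality of Koksma–Hlawka type for the client's problem.

| Reference | Restriction | Loss |
|---|---|---|
| [Wil89, BSXY15] | $N$ classes or menu items | order $N^{-2}$ |
| [JL26] | $N$ posted prices | order $N^{-1}$ |
| [BvA+26] | ToU, prescribed durations | numerical estimates |
| This work | ToU, prescribed durations | order $\sqrt\ell$ |
| This work | ToU, free durations | order $N^{-1}+(NS)^{-1/2}$ |

*Table 1: Losses from coarse prices in different models. The last two rows are worst cases under the hypotheses of Corollary 2.3.*

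Section 2 recalls the model and states the theorems. Section 3 studies the clients' responses. Sections 4 and 5 prove the upper and lower bounds, and Section 6 discusses their scope.

## 2 Electricity pricing model

### 2.1 Clients and retailer

There are $T$ time steps. Daily energy is fixed, so an affine change of the price unit lets us take prices $p\in[0,1]^T$.

Client $k$ has a baseline and bounds $0\le x_k^{\rm lb}\le x_k^0\le x_k^{\rm ub}$ in $\mathbb R^T$. It also has a flexibility $\alpha_k>0$, a sensitivity $\beta_k>0$ and an outside value $V_k^0\in\mathbb R$. Its value for the offer $p$ is
$$V_k(p):=\min\Big\{\langle p,x\rangle+\tfrac1{2\alpha_k}\|x-x_k^0\|_2^2\ :\ x_k^{\rm lb}\le x\le x_k^{\rm ub},\ \textstyle\sum_tx_t=\sum_tx^0_{t,k}\Big\},$$
with unique minimizer $x_k(p)$. Write $\Pi$ for the projection onto $[0,1]$. The participation level is
$$y_k(p):=\Pi\big(\beta_k(V_k^0-V_k(p))\big).$$
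The clients *share an outside tariff* $p^0$ if $V_k^0=V_k(p^0)$ for all $k$. A client is *rigid* if $x_k^{\rm lb}=x_k^{\rm ub}$.

The supply cost is linear, with unit costs $c\in[0,1]^T$. The weights $w_k\ge0$ sum to one. The margin on client $k$, its contribution and the retailer's profit are
$$G_k(p):=\langle p-c,x_k(p)\rangle,\qquad F_k:=G_k\,y_k,\qquad F:=\textstyle\sum_kw_kF_k .$$
The pointwise optimum is $F^\star:=\max_{[0,1]^T}F$.

### 2.2 Feasible pricing strategies

A schedule assigns each time step to one of $N$ periods. Period $n$ has exactly $L_n\ge1$ steps, where $\sum_nL_n=T$. These steps form at most $S_n$ cyclic intervals, called subperiods. The period prices satisfy $0\le q_1\le\dots\le q_N\le1$.

Let $\mathcal P(\mathbf L,\mathbf S)$ be the set of price vectors obtained in this way. This is the ToU set of [BvA+26]. For an integer $S$, let $\mathcal P_{N,S}$ be the union of these sets over all durations, with $S_n=\min\{S,L_n\}$. For either kind of set,
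$$\operatorname{PoR}(\mathcal P):=1-\frac{\max_{p\in\mathcal P}F(p)}{F^\star}.$$
The flat tariff $p\equiv1$ is admissible and has nonnegative profit, so $\operatorname{PoR}\le1$.

### 2.3 Main results

For $z\in\mathbb R^T$, put $|z|_{\rm v}:=\sum_{t=1}^T|z_t-z_{t+1}|$, with $z_{T+1}:=0$. Note that $\|z\|_\infty\le|z|_{\rm v}$. The load variation of client $k$ is
$$\kappa_k:=T\big(|x_k^{\rm ub}|_{\rm v}+|x_k^{\rm ub}-x_k^0|_{\rm v}+|x_k^0-x_k^{\rm lb}|_{\rm v}\big).$$
The factor $T$ converts energy per step into power. Thus $\kappa_k$ stays bounded when fixed power profiles of bounded variation are sampled on finer grids.

**Assumption 1.** We have $|c|_{\rm v}\le\kappa$ and $F^\star\ge1/\kappa$. Moreover, $\kappa_k\le\kappa$ and $\beta_k\le\beta$ for every client $k$.

Fix $\kappa\ge200$ and let $\beta\ge1$. Denote by $\mathsf W_\beta(\mathcal P)$ the supremum of $\operatorname{PoR}(\mathcal P)$ over all markets satisfying Assumption 1. Constants written $C_\kappa$ depend on $\kappa$ only.

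**Theorem 2.1 (Prescribed durations).** *Suppose that $\max_nL_n\ge2$, and let $\ell:=\max_nL_n/T$. If $S_n\ge\min\{2,L_n\}$ for all $n$, then*
$$10^{-4}\,\psi_\beta(\ell)\ \le\ \mathsf W_\beta\big(\mathcal P(\mathbf L,\mathbf S)\big)\ \le\ C_\kappa\Big(\psi_\beta(\ell)+\ell\log\frac2\ell\Big).$$
*The lower bound holds for every $\mathbf S$.*

**Theorem 2.2 (Free durations).** *Let $M:=NS$ and $T\ge8M$. Then*
$$10^{-5}\Big(\frac1N+\psi_\beta\Big(\frac1M\Big)\Big)\ \le\ \mathsf W_\beta(\mathcal P_{N,S})\ \le\ C_\kappa\Big(\frac1N+\psi_\beta\Big(\frac1M\Big)+\frac{\log 2N}{M}\Big).$$

**Corollary 2.3.** *Under the hypotheses of the respective theorems, with constants depending only on $\kappa$,*
$$\sup_\beta\mathsf W_\beta\big(\mathcal P(\mathbf L,\mathbf S)\big)=\Theta(\sqrt\ell),\qquad \sup_\beta\mathsf W_\beta(\mathcal P_{N,S})=\Theta\Big(\frac1N+\frac1{\sqrt{NS}}\Big).$$
*For a given $\beta$, the bounds of Theorem 2.1 have the same order if $\beta\ge\log^2(2/\ell)$. Those of Theorem 2.2 have the same order if $\beta\ge\log^2(2N)$ or $S\ge\log(2N)$.*

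*Proof.* Use $\sup_\beta\psi_\beta(\delta)=\sqrt\delta$, together with $\ell\log(2/\ell)\le2\sqrt\ell$ and $\log(2N)\le2\sqrt M$. ∎

We will use that $\psi_\beta$ is nondecreasing, that $\psi_\beta(C\delta)\le C\psi_\beta(\delta)$ for $C\ge1$, and that $\delta\le\psi_\beta(\delta)$ for $\delta\le1$.

## 3 Mathematical properties of the clients' responses

For $p,p'\in[0,1]^T$, a time $\tau$ and a threshold $\gamma\in\mathbb R$, define
$$D(\tau,\gamma):=\frac1T\sum_{t\le\tau}\big(\mathbf 1\{p'_t>\gamma\}-\mathbf 1\{p_t>\gamma\}\big),$$
$$A(\tau,\gamma):=\frac1T\sum_{t\le\tau}\big((p'_t-\gamma)_+-(p_t-\gamma)_+\big)=\int_\gamma^\infty D(\tau,s)\,ds .$$
The function $D(\tau,\cdot)$ vanishes outside $[0,1)$.

**Definition 1.** Let $p$ be deterministic. A random vector $p'\in[0,1]^T$ is an *$(\eta,\delta)$-rounding* of $p$ if, for all $\tau$ and $\gamma$,
$$\|D(\tau,\gamma)\|_{L^2}\le\eta,\qquad\big\|\sup_s|A(\tau,s)|\big\|_{L^2}\le\delta .$$

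Both $D$ and $A$ are additive along successive roundings, so their error bounds add.

**Lemma 3.1 (Stability).** *If $p'$ is an $(\eta,\delta)$-rounding of $p$, then for every client $k$,*
$$\|V_k(p')-V_k(p)\|_{L^2}\le\kappa_k\delta,\qquad \mathbb E|G_k(p')-G_k(p)|\le\kappa_k\big(\delta+(3+|c|_{\rm v})\eta\big).$$

*Proof.* We drop the index $k$ from the client's data. Summation by parts gives $\sum_tz_tf_t=\sum_\tau(z_\tau-z_{\tau+1})\sum_{t\le\tau}f_t$. Hence, for deterministic $z$,
$$\Big\|\sup_s\Big|\sum_tz_t\big((p'_t-s)_+-(p_t-s)_+\big)\Big|\Big\|_{L^2}\le T|z|_{\rm v}\,\delta, \tag{1}$$
and, for each fixed $s$,
$$\Big\|\sum_tz_t\big(\mathbf 1\{p'_t>s\}-\mathbf 1\{p_t>s\}\big)\Big\|_{L^2}\le T|z|_{\rm v}\,\eta. \tag{2}$$
With $s=0$, inequality (1) also bounds $\langle z,p'-p\rangle$.

1. *Threshold representation.* Let $v_t(q,\gamma)$ be the minimum of $(q-\gamma)x+(x-x_t^0)^2/(2\alpha)$ over $x\in[x_t^{\rm lb},x_t^{\rm ub}]$. The minimizer $\xi_t(q,\gamma)$ is $x^0_t-\alpha(q-\gamma)$ clipped to this interval. Put
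$$a_t(r):=\mathbf 1\{x^0_t-x^{\rm ub}_t<r<x^0_t-x^{\rm lb}_t\}.$$
Then
$$\xi_t(q,\gamma)=x_t^{\rm ub}-\int_{\mathbb R}a_t(r)\,\mathbf 1\{q>\gamma+r/\alpha\}\,dr. \tag{3}$$
For $z\ge0$ we have $\int_0^\infty|\mathbf 1\{z>r\}|_{\rm v}\,dr=|z|_{\rm v}$. Applying this separately to $r>0$ and $r<0$ gives
$$T\Big(|x^{\rm ub}|_{\rm v}+\int_{\mathbb R}|a(r)|_{\rm v}\,dr\Big)=\kappa_k. \tag{4}$$
Thus $\alpha$ moves the thresholds in (3) but does not change their total weight.

2. *The value.* By duality for the energy constraint,
$$V(p)=\max_\gamma\Big\{\gamma\sum_tx^0_t+\sum_tv_t(p_t,\gamma)\Big\},$$
and $x_t(p)=\xi_t(p_t,\gamma)$ at any maximizer. Since $\partial_qv_t=\xi_t$, the function $v_t$ equals
$$x_t^{\rm ub}q-\int a_t(r)\,(q-\gamma-r/\alpha)_+\,dr$$
up to a term independent of $q$. The difference of two maxima is at most the supremum of the differences. The first claim now follows from (1), (4) and Minkowski's inequality.

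3. *The margin at a fixed multiplier.* Fix a maximizer $\gamma$ for the deterministic vector $p$. Put $x:=x(p)$ and $\hat x_t:=\xi_t(p'_t,\gamma)$. The componentwise product satisfies $|c\,a(r)|_{\rm v}\le(1+|c|_{\rm v})|a(r)|_{\rm v}$. So (2), (3) and (4) give
$$\mathbb E\Big|\sum_t(\hat x_t-x_t)\Big|\le\kappa_k\eta,\qquad \mathbb E|\langle c,\hat x-x\rangle|\le(1+|c|_{\rm v})\kappa_k\eta .$$
Now multiply (3) by $q$ and use $q\mathbf 1\{q>s\}=(q-s)_++s\mathbf 1\{q>s\}$. The differences of indicators vanish unless $s\in[0,1)$. Therefore
$$\mathbb E|\langle p',\hat x\rangle-\langle p,x\rangle|\le\kappa_k(\delta+\eta).$$

4. *Restoring the energy balance.* The vector $x(p')$ is obtained from $\hat x$ by changing the multiplier. Each $\xi_t$ is nondecreasing in $\gamma$, so all coordinates move in the same direction. Hence $\|x(p')-\hat x\|_1=|\sum_t(\hat x_t-x_t)|$. As $\|p'-c\|_\infty\le1$, this changes the margin by at most $\kappa_k\eta$ in expectation. Adding the errors on the cost, the bill and the balance proves the second claim. ∎

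A small change of value can still reverse a participation decision. A uniform rebate would retain the profitable clients, but it would also attract unprofitable ones. Following [MP17], we use instead
$$p^\varepsilon:=(1-\varepsilon)p+\varepsilon c\in[0,1]^T,\qquad 0<\varepsilon<1.$$

**Lemma 3.2 (Discount toward cost).** *Let $p,p'\in[0,1]^T$ and $\Delta:=|V_k(p')-V_k(p^\varepsilon)|$. Then*
$$F_k(p')\ge(1-\varepsilon)F_k(p)-|G_k(p')-G_k(p^\varepsilon)|-\frac1\varepsilon\min\Big\{\Delta,\frac{\beta_k\Delta^2}4\Big\}.$$

*Proof.* Put
$$g:=G_k(p),\qquad \bar g:=\frac{V_k(p)-V_k(p^\varepsilon)}\varepsilon,\qquad \tilde g:=\langle p-c,x_k(p^\varepsilon)\rangle .$$
Then $G_k(p^\varepsilon)=(1-\varepsilon)\tilde g$. Testing $x_k(p)$ in the problem for $p^\varepsilon$, and conversely, gives $g\le\bar g\le\tilde g$. With $y:=y_k(p)$ and $y':=y_k(p')$, it follows that
$$\tilde gy'\ge\bar gy'\ge gy+\bar g(y'-y).$$

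We have $V_k(p)-V_k(p')=\varepsilon\bar g+e$ with $|e|=\Delta$. Participation is a nonincreasing, $\beta_k$-Lipschitz function of the value. So $\bar g(y'-y)$ can be negative only if $\bar g$ and $\varepsilon\bar g+e$ have opposite signs. In that case $\varepsilon|\bar g|<\Delta$, and
$$|\bar g(y'-y)|\le|\bar g|\min\{1,\beta_k(\Delta-\varepsilon|\bar g|)\}\le\frac1\varepsilon\min\Big\{\Delta,\frac{\beta_k\Delta^2}4\Big\}.$$
Finally, $F_k(p')\ge(1-\varepsilon)\tilde gy'-|G_k(p')-G_k(p^\varepsilon)|$. ∎

**Proposition 3.3.** *If $p'$ is an $(\eta,\delta)$-rounding of $p^\varepsilon$, then for every client $k$,*
$$\mathbb EF_k(p')\ge(1-\varepsilon)F_k(p)-\kappa_k\big(\delta+(3+|c|_{\rm v})\eta\big)-\frac1\varepsilon\min\Big\{\kappa_k\delta,\frac{\beta_k\kappa_k^2\delta^2}4\Big\}. \tag{5}$$
*If every vector of $[0,1]^T$ has an $(\eta,\delta)$-rounding with values in a ToU set $\mathcal P$, where $\delta>0$, then*
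$$\mathsf W_\beta(\mathcal P)\le2\kappa^{3/2}\psi_\beta(\delta)+\kappa^2\big(\delta+(3+\kappa)\eta\big). \tag{6}$$

*Proof.* Inequality (5) combines the two lemmas. For (6), take $p$ optimal and put $B:=\min\{\kappa\delta,\beta\kappa^2\delta^2/4\}$. Summing (5) with the weights $w_k$ gives
$$\operatorname{PoR}(\mathcal P)\le\varepsilon+\frac B{\varepsilon F^\star}+\frac{\kappa(\delta+(3+\kappa)\eta)}{F^\star}.$$
If $B<F^\star$, choose $\varepsilon=\sqrt{B/F^\star}$. Otherwise use $\operatorname{PoR}\le1\le2\sqrt{B/F^\star}$. In both cases (6) follows from $F^\star\ge1/\kappa$. ∎

## 4 Rounding method and upper bounds

> **Algorithm 1: Rounding a pointwise tariff**
>
> **Require:** prices $p$, costs $c$, a discount $\varepsilon$, the schedule constraints.
> 1. Replace $p$ by $p^\varepsilon$.
> 2. Reduce the number of price levels (Lemma 4.1).
> 3. Merge time steps into long blocks (Lemma 4.2).
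> 4. Form the periods from the blocks (Section 4.3).

### 4.1 Reducing the number of levels

**Lemma 4.1.** *For every integer $n\ge1$, each $p\in[0,1]^T$ has a deterministic $\big(\frac1n,\frac1{n^2}+\frac1{2T}\big)$-rounding with at most $2n$ distinct values.*

*Proof.* Form a grid from the points $0,1/n,\dots,1$ and the entries of $p$ of ranks $\lceil jT/n\rceil$, for $1\le j<n$. The grid has at most $2n$ points. Each open cell $(a,b)$ between consecutive points has width at most $1/n$ and contains at most $T/n$ entries of $p$.

Keep the entries that lie on the grid. Within each cell, scan the entries in time order. Round each one to $a$ or $b$ so that the running sum of the errors stays in $[-\frac{b-a}2,\frac{b-a}2]$. This is possible because the two candidate sums differ by $b-a$ and lie on either side of the current sum.

Fix $\tau$ and $\gamma$. Only the cell with $a\le\gamma<b$ contributes to $D(\tau,\gamma)$, so $|D|\le1/n$.

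On a cell that does not contain $\gamma$, the function $(\cdot-\gamma)_+$ is affine with slope $0$ or $1$. These cells contribute at most $\sum(b-a)/2\le1/2$ to $T|A(\tau,\gamma)|$. The cell containing $\gamma$ contributes at most $(T/n)(1/n)$. ∎

### 4.2 Reducing the number of blocks

Averaging prices over a block would remove the price spread on which flexible clients rely. We instead give each block one of its original prices, and balance these choices over time.

Let $m\le T$ be a power of two. Divide the day into $\lfloor T/m\rfloor$ consecutive *blocks* of length $m$, the last of which also takes the remaining steps.

**Lemma 4.2.** *Let $J\ge1$ be an integer, and suppose that $p$ has at most $2^J$ distinct values. Then $p$ has a $(13Jm/T,\ 23m/T)$-rounding that is constant on each block and uses only values of $p$.*

*Proof.* Let $q_1<\dots<q_n$ be the values of $p$, and put $d_i:=q_{i+1}-q_i$.

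1. *Embedding the levels.* Define a vector $\varphi(q_j)$ with two groups of coordinates:
$$\varphi_i(q_j):=\sqrt{d_i}\,\mathbf 1\{j>i\}\quad(1\le i<n),\qquad \varphi_I(q_j):=J^{-1/2}\,\mathbf 1\{j\in I\}.$$
Here $I$ ranges over the dyadic intervals of $\{1,\dots,2^J\}$ of sizes $1,2,\dots,2^{J-1}$. Each index lies in $J$ such intervals. Hence $\|\varphi(a)-\varphi(b)\|_2^2\le|a-b|+2\le3$ for all levels $a,b$. For a vector $p'$ using these levels, put
$$Z_\tau:=\sum_{t\le\tau}\big(\varphi(p'_t)-\varphi(p_t)\big).$$

2. *A seminorm for $A$.* Let $\nu(z):=\max_j|\sum_{i\ge j}\sqrt{d_i}\,z_i|$. For a level $a$ we have $\sum_{i\ge j}\sqrt{d_i}\,\varphi_i(a)=(a-q_j)_+$. The function $A(\tau,\cdot)$ is affine between levels and constant beyond the extreme ones. Therefore
$$T\sup_s|A(\tau,s)|=\nu(Z_\tau).$$
For a standard Gaussian vector $X$, Doob's inequality gives $\|\nu(X)\|_{L^2}\le2(\sum_id_i)^{1/2}\le2$.

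3. *A seminorm for $D$.* We may assume $q_1\le\gamma<q_n$, since $D$ vanishes otherwise. The set $\{j:q_j\le\gamma\}$ is a disjoint union of at most $J$ of the dyadic intervals. Let $\nu_\gamma(z):=\sqrt J\,|\sum_Iz_I|$, with the sum taken over these intervals. Then
$$T|D(\tau,\gamma)|=\nu_\gamma(Z_\tau),\qquad\|\nu_\gamma(X)\|_{L^2}\le J.$$
Both $\nu$ and $\nu_\gamma$ are at most $1$ on each difference $\varphi(a)-\varphi(b)$.

4. *Halving.* Work on the first $m\lfloor T/m\rfloor$ steps, in stages $w=1,2,4,\dots,m/2$. At the start of stage $w$, the prices are constant on consecutive intervals of length $w$. Pair these intervals in time order, and let $(a_j,b_j)$ be the prices of pair $j$.

   Apply Lemma A.1, with fresh randomness, to the vectors $(\varphi(a_j)-\varphi(b_j))/\sqrt3$. Give the whole pair the price $a_j$ if its sign is $\epsilon_j=1$, and the price $b_j$ otherwise. The sum of $\varphi$ over the pair changes by $w\epsilon_j(\varphi(a_j)-\varphi(b_j))$. After the last stage, extend the last price over the remaining steps, of which there are fewer than $m$.

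5. *Error.* Fix $\tau$ and condition on the earlier stages. By Lemma A.1, the pairs contained in $\{1,\dots,\tau\}$ change $Z_\tau$ by $\sqrt3\,w$ times a sum of six standard Gaussian vectors. At most one further pair meets this interval, and at most $w$ of its prices change.

   The contribution of stage $w$ thus has $L^2$ norm at most $(12\sqrt3+1)w$ for $\nu$, and at most $(6\sqrt3J+1)w$ for $\nu_\gamma$. The values of $w$ sum to less than $m$, and the final extension adds at most $m$. The totals are at most $23m$ and $13Jm$. ∎

The bound on $A$ has no logarithmic factor. This is what makes Corollary 2.3 sharp.

### 4.3 Forming the periods

*Proof of the upper bound in Theorem 2.1.* We may assume $\ell\le1/2$, since $\operatorname{PoR}\le1$. Apply Lemma 4.1 with $n=\lceil1/\ell\rceil$, which gives an $(\ell,\ell)$-rounding. Then apply Lemma 4.2 with $J=\lceil\log_22n\rceil$ and with the power of two $m\in[\ell T,2\ell T)$.

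List the blocks by increasing price, and list the steps of each block in time order. Cut this list of $T$ steps into consecutive groups of sizes $L_1,\dots,L_N$. These groups are the periods, and each is charged its lowest current price.

The period prices are nondecreasing. Every block is at least as long as every group, so a group meets at most two blocks, each in an interval. The tariff therefore belongs to $\mathcal P(\mathbf L,\mathbf S)$.

For any $\gamma$, at most one group contains both a price at most $\gamma$ and a price above $\gamma$. This last step thus has $|D|\le\ell$ everywhere, and hence $|A|\le\ell$. Altogether $\eta\le(26J+2)\ell$ and $\delta\le48\ell$. Apply (6). ∎

*Proof of the upper bound in Theorem 2.2.* We may assume $N\ge4$. Apply Lemma 4.1 with $n=\lfloor N/4\rfloor$. Then apply Lemma 4.2 with $J=\lceil\log_22n\rceil$ and with the power of two $m\in[2T/M,4T/M)$. The result has at most $N/2$ levels and at most $M/2$ blocks.

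For each level, group its blocks into as few periods as possible, with at most $S$ blocks per period. This gives at most $N/2+M/(2S)=N$ periods. While there are fewer than $N$, take a period with at least two steps and make its first step a new period with the same price. After ordering the periods by price, the tariff belongs to $\mathcal P_{N,S}$.

The errors are
$$\eta=O\Big(\frac1N+\frac{\log2N}M\Big),\qquad\delta=O\Big(\frac1{N^2}+\frac1M\Big).$$
Since $\psi_\beta(1/N^2)\le1/N$, inequality (6) gives the result. ∎

In both cases $\varphi$ has $O(N)$ coordinates, and the halving stages treat fewer than $T$ pairs in total. Algorithm 1 therefore uses $O(T\log T+TN)$ real operations and random samples.

**Remark 4.3.** The upper bounds also cover two extensions proposed in [BvA+26].

- *Other participation models.* Lemma 3.2 only requires participation to be a nonincreasing, $\beta_k$-Lipschitz function of the value, with range in $[0,1]$. This includes the logit model.
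- *Day-dependent tariffs.* Here $V_k$ and $G_k$ are weighted averages over days. If each day satisfies the variation bounds, we round each day separately and average the estimates of Lemma 3.1. The proof of Lemma 3.2 is unchanged, so the constants do not depend on the number of days.

## 5 Worst-case markets

Write $\operatorname{av}(z):=\frac1T\sum_tz_t$ and $\operatorname{Var}(z):=\operatorname{av}(z^2)-\operatorname{av}(z)^2$, with products taken componentwise. Throughout, $T\ge2$ and $T_0:=\lfloor T/2\rfloor\ge T/3$. Let $\sigma$ equal $1$ on the first $T_0$ steps, $-1$ on the last $T_0$ steps, and $0$ on the middle step if there is one. Put $\mu:=\operatorname{av}(\sigma^2)\in[2/3,1]$.

### 5.1 Adverse selection with three clients

**Lemma 5.1.** *Let $p^*=c^\circ+\omega$, where $p^*,c^\circ\in[\frac38,\frac58]^T$, $|c^\circ|_{\rm v}\le1$ and $\operatorname{av}(\omega)=\operatorname{av}(\sigma\omega)=0$. Let $\alpha\in(0,\frac14]$ and $\delta\in(0,\frac1{16}]$ satisfy*
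$$\alpha|p^*|_{\rm v}\le1,\qquad\alpha\operatorname{av}(\omega^2)\le\sqrt\delta/4 .$$
*Then there is a market satisfying Assumption 1, with three clients sharing an outside tariff, in which every $p\in[0,1]^T$ with $\alpha\operatorname{Var}(p-p^*)\ge4\delta$ has*
$$F(p)\le\big(1-\psi_\beta(\delta)/6\big)F^\star .$$

*Proof.* Put
$$b:=\min\{16\beta,1/\delta\}\ge16,\qquad\theta:=\frac1{2\sqrt b}\le\frac18,\qquad s:=4\theta\le\frac12 .$$
We first build a market with sensitivities at most $b$, and rescale it at the end.

1. *Costs and loads.* Take $c:=c^\circ-\sigma/(4\mu)\in[0,1]^T$ and equal weights. Then $\operatorname{av}(p^*-c)=0$ and $\operatorname{av}(\sigma(p^*-c))=1/4$.

   Clients 1 and 2 are rigid, with loads $(1+\sigma)/T$ and $(1+s\sigma)/T$. Their margins at $p^*$ are $\theta_1=1/4$ and $\theta_2=\theta$. Client 3 has bounds $0$ and $2/T$, flexibility $\alpha/T$, and baseline
$$x_3^0:=\big(1-s\sigma+\alpha(p^*-\operatorname{av}(p^*))\big)/T .$$

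   For $p\in[0,1]^T$, write $e:=p-p^*$, $e_0:=\operatorname{av}(e)$, $e_1:=\operatorname{av}(\sigma e)$ and $Q:=\operatorname{Var}(e)$. Since $\alpha|e_t-e_0|\le5/16$, the bounds of client 3 are inactive, and
$$x_3(p)=\big(1-s\sigma-\alpha(e-e_0)\big)/T .$$
Let $z_k:=V_k(p)-V_k(p^*)$. Integrating $\nabla V_k=x_k$ gives
$$z_1=e_0+e_1,\qquad z_2=e_0+se_1,\qquad z_3=e_0-se_1-\alpha Q/2. \tag{7}$$

2. *The outside tariff.* Let $\lambda>0$ solve $2s\lambda+\alpha\lambda^2/(2\mu)=1/b$. Then $\lambda\le1/(2sb)\le1/16$. Take
$$p^0:=p^*+\lambda\sigma/\mu+(1/b-s\lambda)\mathbf 1\in[0,1]^T .$$
At $p^0$, formula (7) gives $z_1=1/b+(1-s)\lambda\le1/8$, $z_2=1/b$ and $z_3=0$. Set $\beta_1:=(1/b+(1-s)\lambda)^{-1}\in[8,b]$ and $\beta_2=\beta_3:=b$. For a general $p$ we then have
$$y_k=1-\Pi(\beta_kz_k)\quad(k=1,2),\qquad y_3=\Pi(-bz_3).$$
In particular $3F(p^*)=1/4+\theta\in[\frac14,\frac38]$.

3. *The rigid clients.* For $k=1,2$ we have $F_k(p)=(\theta_k+z_k)y_k$ and $\beta_k\theta_k\ge2$. The loss $R_k:=\theta_k-F_k(p)$ equals
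$$R_k=\begin{cases}-z_k,&z_k\le0,\\(\beta_k\theta_k-1)z_k+\beta_kz_k^2,&0\le z_k\le1/\beta_k,\\\theta_k,&z_k\ge1/\beta_k.\end{cases}$$
Consequently,
$$R_k\ge-z_k,\qquad R_k\ge\min\{|z_k|,\theta_k\},\qquad R_k\ge\theta_k(1-y_k)/2. \tag{8}$$

4. *The flexible client.* Expanding its margin gives
$$G_3(p)=-\theta+z_3-\frac{\alpha Q}2-\frac{\alpha e_1}{4\mu}-\alpha\operatorname{av}\big(\omega(e-e_0)\big).$$
The last term is at most $\alpha Q/4+\alpha\operatorname{av}(\omega^2)\le\alpha Q/4+\theta/2$, because $\delta\le1/b$.

   Suppose that $y_3>0$. Then $z_3=z_1-(1+s)e_1-\alpha Q/2<0$, so $-e_1\le\alpha Q/2+R_1$ by (8). Since $\alpha/(4\mu)\le1/2$, we obtain $G_3(p)\le(R_1-\theta)/2$. Hence, whatever the value of $y_3$,
$$\Lambda:=3\big(F(p^*)-F(p)\big)=R_1+R_2-F_3(p)\ \ge\ \tfrac12R_1+R_2+\tfrac12\theta y_3. \tag{9}$$

5. *The two marginal clients cannot be separated cheaply.* Let $\alpha Q\ge4\delta$. Suppose, for a contradiction, that
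$$\Lambda<\frac{\delta\sqrt b}{16}=\frac\delta{32\theta}.$$
Since $\delta\le1/b$, this gives $R_2<\theta$, and so $|z_2|\le R_2$ by (8). By (7), (8) and (9),
$$-e_1=\frac{z_2-z_1}{1-s}\le2(R_1+R_2)\le4\Lambda .$$
It follows that
$$z_2-z_3=2se_1+\alpha Q/2\ge-32\theta\Lambda+2\delta\ge\delta .$$
The function $\Pi$ is nondecreasing and subadditive, so
$$(1-y_2)+y_3=\Pi(bz_2)+\Pi(-bz_3)\ge\Pi(b\delta)=b\delta .$$
By (8) and (9), $\Lambda\ge\theta b\delta/2=\delta\sqrt b/4$, a contradiction.

   Thus $\Lambda\ge\delta\sqrt b/16\ge\psi_\beta(\delta)/16$. As $3F(p^*)\le3/8$, we get $F(p)\le(1-\psi_\beta(\delta)/6)F(p^*)$.

6. *Assumption 1.* We have $|c|_{\rm v}\le3$ and $\kappa_1,\kappa_2\le2$. The vector $Tx_3^0$ has entries in $[0,2]$, and its successive differences sum in absolute value to at most $2s+\alpha|p^*|_{\rm v}\le2$. Hence $\kappa_3\le10$.

   Now multiply all baselines, bounds and flexibilities by $16$, and divide the sensitivities by $16$. This multiplies $V_k$ and $F$ by $16$ and leaves participation unchanged. The new market has $\kappa_k\le160$, $\beta_k\le\beta$ and $F^\star\ge1$. ∎

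### 5.2 Prescribed durations

*Proof of the lower bound in Theorem 2.1.* Let period $n$ have the largest duration $L=\ell T\ge2$, and put $r:=L_1+\dots+L_{n-1}$. Let $p^*=c^\circ$ equal $3/8$ on the first $r+\lfloor L/2\rfloor$ steps and $5/8$ afterwards. Take $\omega=0$.

Let $p$ be admissible, and let $p^\uparrow$ be its nondecreasing rearrangement. The period prices are ordered, so $p^\uparrow$ is constant on positions $r+1,\dots,r+L$. These positions contain $\lfloor L/2\rfloor$ disjoint pairs on which the entries of $p^\uparrow-p^*$ differ by $1/4$. Each pair contributes at least $1/32$ to $T\operatorname{Var}(p^\uparrow-p^*)$. Since $p^*$ is nondecreasing, the rearrangement inequality gives
$$\operatorname{Var}(p-p^*)\ge\operatorname{Var}(p^\uparrow-p^*)\ge\frac{\lfloor L/2\rfloor}{32T}\ge\frac\ell{96}.$$
Apply Lemma 5.1 with $\alpha=1/4$ and $\delta=\ell/1536$. It gives $\operatorname{PoR}\ge\psi_\beta(\ell)/9216$. ∎

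### 5.3 Free durations

We treat the limits on subperiods and on levels separately.

**Proposition 5.2.** *If $M=NS$ and $T\ge8M$, then $\mathsf W_\beta(\mathcal P_{N,S})\ge\psi_\beta(1/M)/73728$.*

*Proof.* Put $d:=\lfloor T_0/(4M)\rfloor\ge T_0/(8M)$. Let $\omega$ alternate between $1/8$ and $-1/8$ on the first $4M$ intervals of length $d$, and vanish elsewhere. Take $c^\circ\equiv1/2$.

An admissible tariff $p$ has at most $M$ jumps. It is therefore constant on at least $M$ of the $2M$ full oscillations of $\omega$. Each of these contributes at least $d/32$ to $T\operatorname{Var}(p-p^*)$. Hence $\operatorname{Var}(p-p^*)\ge1/768$.

Take $\alpha=1/(4M)$ and $\delta=1/(12288M)$. The vector $\omega$ has mean zero and is supported where $\sigma=1$. Moreover, $|p^*|_{\rm v}\le M+1$ and $\alpha\operatorname{av}(\omega^2)\le1/(512M)\le\sqrt\delta/4$. So Lemma 5.1 applies. ∎

The term $1/N$ has a different cause. The best price at a time step may be the one that just saturates a consumption bound. The profit has a kink there, so missing that price has a first-order cost.

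**Proposition 5.3.** *If $T\ge8N$, there is a one-client market satisfying Assumption 1 in which every $p\in[0,1]^T$ with at most $N$ distinct values has $F(p)\le(1-\frac1{320N})F^\star$.*

*Proof.* Let $I$ and $I'$ be the first and last $T_0$ steps. Put $u_t:=(1+t/T_0)/10\in[\frac1{10},\frac15]$ for $t\in I$, and let $\bar u$ be the mean of these numbers.

1. *The market.* The cost is $0$ on $I$ and $1$ elsewhere. The client has flexibility $1/T$, sensitivity $\beta$ and lower bounds $0$. On $I$, its baseline is $0$ and its upper bound is $u_t/T$. On $I'$, both equal $1/T$. On a middle step, both vanish. Its outside tariff is so expensive that $y\equiv1$. We have $|c|_{\rm v}=2$ and $\kappa_1\le6$.

2. *A bound on the profit.* Let $\gamma$ be an energy multiplier at $p$, and put $s_t:=\gamma-p_t$. On $I$, the consumption is $z_t/T$, where $z_t=\Pi_{[0,u_t]}(s_t)$. On $I'$, it is $(1-\zeta_t)/T$, where $\zeta_t=\Pi(p_t-\gamma)$. Using $\sum_Iz_t=\sum_{I'}\zeta_t$, we find
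$$TF(p)=\sum_I(1-s_t)z_t+\sum_{I'}\big(p_t-1-\zeta_t(p_t-\gamma)\big).$$
Now $p_t\le1$ and $\zeta_t(p_t-\gamma)\ge\zeta_t^2\ge2\bar u\zeta_t-\bar u^2$. Therefore
$$TF(p)\le T_0\bar u^2+\sum_If_t(s_t),\qquad f_t(s):=(1-2\bar u-s)\,\Pi_{[0,u_t]}(s). \tag{10}$$

   Let $p^*$ equal $1-\bar u-u_t$ on $I$ and $1$ elsewhere. Its multiplier is $\gamma=1-\bar u$, with $s_t=u_t$ on $I$ and $\zeta_t=\bar u$ on $I'$. So (10) is an equality at $p^*$, and
$$TF(p^*)=\sum_Iu_t(1-\bar u-u_t)\in\Big[\frac{3T_0}{50},\frac{T_0}5\Big].$$
In particular $F^\star\ge1/50$.

3. *The kink.* Since $1-2\bar u\ge3/5$,
$$f_t(u_t)-f_t(s)\ge\begin{cases}(s-u_t)/10,&s\ge u_t,\\(u_t-s)/5,&0\le s\le u_t,\\1/25,&s\le0.\end{cases}$$
This gap is always nonnegative. It is at least $1/(800N)$ when $|s-u_t|\ge1/(80N)$.

4. *Counting.* The numbers $s_t$ take at most $N$ values, while the $u_t$ are spaced by $1/(10T_0)$. So $|s_t-u_t|<1/(80N)$ holds for at most $N(T_0/(4N)+1)\le T_0/2$ steps of $I$. By (10),
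$$T\big(F(p^*)-F(p)\big)\ge\frac{T_0}{1600N}\ge\frac{TF(p^*)}{320N}.\qquad∎$$

The larger of the bounds in Propositions 5.2 and 5.3 is at least $(1/N+\psi_\beta(1/M))/(320+73728)$. This completes the proof of Theorem 2.2.

**Remark 5.4.** Some regularity of the profiles is necessary. The variation hypotheses of Lemma 5.1 serve only to verify Assumption 1. Without them, take $c^\circ=p^*$ to be the oscillating vector of Proposition 5.2, with $\omega=0$, $\alpha=1/4$ and $\delta=1/12288$. The PoR then exceeds a positive absolute constant whenever $T\ge8NS$.

**Remark 5.5.** The nondegeneracy assumptions of [BvA+26] exclude rigid clients. They can be restored by an arbitrarily small widening of the consumption bounds. This changes $F$ by a uniformly small amount on $[0,1]^T$, so the lower bounds of Theorems 2.1 and 2.2 also hold under those assumptions.

## 6 Concluding observations and perspectives

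Under Assumption 1, ToU tariffs approach the pointwise profit uniformly over client populations, and Corollary 2.3 gives the exact order of the worst-case loss. With unrestricted sensitivities and a fine time grid, guaranteeing a loss of at most $\varepsilon$ takes on the order of $\varepsilon^{-2}$ periods if the durations are fixed in advance, however many subperiods are allowed. If the retailer chooses the durations, on the order of $\varepsilon^{-1}$ periods suffice, each with on the order of $\varepsilon^{-1}$ subperiods.

The results have three limitations. First, they describe orders of magnitude in the worst case. The constants are too large to predict the losses measured in [BvA+26] for two or three periods. Second, a logarithmic gap remains for small $\beta$, and the upper bound of Theorem 2.1 does not cover prescribed durations with a single subperiod per period. Third, the discount uses one linear cost vector common to all clients. The corresponding rates for a convex cost of the aggregate load remain open.

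## A Background: Gaussian vector balancing

The following construction is due to Aden-Ali [Ade26]; see also [AT26, Section 2]. We include a proof for completeness.

**Lemma A.1.** *Let $v_1,\dots,v_n\in\mathbb R^d$ have Euclidean norm at most $1$. There are random signs $\epsilon_j\in\{-1,1\}$ such that each prefix sum $\sum_{j\le r}\epsilon_jv_j$ is a sum of six, possibly dependent, standard Gaussian vectors. The signs can be sampled in $O(nd)$ operations.*

*Proof.*

1. *A coupling.* For $i=1,2,3$, let $a_i,b_i\in[0,\frac13]$ with $a_i+b_i\ge\frac13$. We construct a random $\chi\in\{-1,0,1\}^3$ such that
$$\mathbb P(\chi_i=1)=a_i,\qquad\mathbb P(\chi_i=-1)=b_i,\qquad\chi_1+\chi_2+\chi_3=\pm1 .$$

   Put $m:=(\sum_i(a_i+b_i)-1)/2\ge0$. The hypotheses give $a_i+b_i\ge m$, $\sum_ia_i\ge m$ and $\sum_ib_i\ge m$. So the intervals $[m-\min\{m,b_i\},\ \min\{m,a_i\}]$ are nonempty. Their upper ends sum to at least $m$, and their lower ends to at most $2m$. Choose $P_i$ in these intervals with $m\le\sum_iP_i\le2m$.

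   The polytope $\{z\in[0,1]^3:1\le\sum_iz_i\le2\}$ is the convex hull of the six nonconstant binary vectors. We can therefore spread mass $m$ over the six nonconstant sign vectors so that coordinate $i$ equals $1$ on mass $P_i$. Put mass $a_i-P_i$ on the $i$-th unit vector, and mass $b_i-m+P_i$ on its negative. The total mass is one, and the marginals are as required.

2. *Three walks.* Let $\rho$ be the standard Gaussian density, and draw $X^1_0,X^2_0,X^3_0$ from it. At step $j$, put
$$a_i:=\frac13\min\Big\{1,\frac{\rho(X^i_{j-1}+v_j)}{\rho(X^i_{j-1})}\Big\},\qquad b_i:=\frac13\min\Big\{1,\frac{\rho(X^i_{j-1}-v_j)}{\rho(X^i_{j-1})}\Big\}.$$
The two ratios have product $e^{-\|v_j\|^2}\ge1/4$, so their sum is at least $1$. Hence $a_i+b_i\ge1/3$. Draw $\chi$ from the coupling, and set
$$X^i_j:=X^i_{j-1}+\chi_iv_j,\qquad\epsilon_j:=\chi_1+\chi_2+\chi_3 .$$

   Given the past, each walk moves by a Metropolis kernel that is reversible for $\rho$. Every $X^i_j$ is therefore standard Gaussian. Finally,
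$$\sum_{j\le r}\epsilon_jv_j=\sum_{i=1}^3\big(X^i_r-X^i_0\big).\qquad∎$$
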